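\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}{\underline{f}}
\newcommand{\fu}{\overline{f}}
\newcommand{\rect}[1]{\llbracket #1 \rrbracket}

\title{\bf Near-Optimal Simulation Horizons for Infinite-Time\\ Reachability of Mixed-Monotone Systems}
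\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulating the embedding system of a continuous-time mixed-monotone system gives boxes that contain the reachable sets up to the time at which the simulation stops. We ask how long the simulation must run in order to cover all later times as well. Pad the embedding system with an additive disturbance of size $\eps$ in each coordinate, and start from any box. Suppose the simulated boxes have total width at most $W$ and the embedding vector field is bounded by $M$ on their sub-boxes. We prove that the box reached at time $\frac{W}{2\eps}\big(5+\log(1+M/\eps)\big)$ contains a robustly forward invariant box, which contains every later reachable set. No contraction or irreducibility is assumed, and the statement becomes false if $5$ is replaced by a negative number. We then consider $n$-dimensional systems with $M=2$ whose padded boxes stay in a fixed cube. For small $\eps$, the worst-case horizon has order $(n/\eps)\log(1/\eps)$. The number of evaluations of an $L$-Lipschitz decomposition function that a deterministic algorithm needs to verify infinite-time safety with margin $\eps$ has order $nL/\eps^2$, up to a factor $\log(1/\eps)$. The lower bounds in these two statements assume that $n$ and $L$ exceed a constant multiple of $\log(1/\eps)$.
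\end{abstract}

\section{Introduction}

Safety specifications usually concern all future times, whereas a reachability computation covers a finite interval. The usual link between the two is an invariant set, and the difficulty is to find one. In this paper, we show that for continuous-time \emph{mixed-monotone} systems this search can be replaced by one simulation of explicit length, provided the simulated bounds do not diverge. A mixed-monotone system comes with a \emph{decomposition function}, from which one builds a monotone \emph{embedding system} whose states are boxes \cite{GH,ESS}. Trajectories of the embedding system enclose the reachable sets of the original system \cite{TIRA}, and every Lipschitz system admits a decomposition function on ordered arguments \cite{ADC}.

Abate and Coogan \cite{AC} identify the set $\S$ of boxes at which the deterministic embedding system points inward. They prove that a trajectory starting in $\S$ consists of robustly forward invariant boxes and converges to an equilibrium. The method has since been extended to periodic orbits of the embedding system \cite{AC2} and to systems with neural network controllers \cite{HJC}. These results start from an object that is already invariant. In a verification problem, however, the initial box is prescribed and is rarely in $\S$. Its trajectory can drift or oscillate, and it need not ever enter $\S$. One can enlarge the initial box until it is invariant, as in abstract interpretation \cite{CC}, but the resulting box contains the whole transient, and with it any obstacle that the transient goes around. We therefore ask: \emph{after how much time has a simulation of the embedding system covered every state that will ever be reachable?}

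Some margin is necessary, since a system can move arbitrarily slowly. We use the simplest one, and \emph{pad} the embedding system by pushing each face of the box outward at an additional speed $\eps$. Our main result is that time
\begin{equation}\label{eq:H}
H(W,M,\eps):=\frac{W}{2\eps}\Big(5+\log\Big(1+\frac{M}{\eps}\Big)\Big)
\end{equation}
suffices. Here $W$ bounds the sum of the side lengths of the simulated boxes, and $M$ bounds the embedding vector field on their sub-boxes. Both bounds are needed only up to time $H$. The last simulated box then contains a member of $\S$, and that member contains all later reachable sets. The horizon involves no Lipschitz constant, and the dimension enters only through $W$. A scalar linear system shows that \eqref{eq:H} is optimal up to the additive term $5W/(2\eps)$ when $M\ge\eps$.

As a second contribution, we turn this result into an algorithm. When the padded boxes stay in a known box, an explicit Euler scheme encloses the infinite-time reachable set, and intersecting some of its last iterates gives a member of $\S$. The number of evaluations of the decomposition function is polynomial in $W$, $M$, $1/\eps$ and the Lipschitz constant $L$.

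As a third contribution, we prove lower bounds for monotone systems of bounded speed that are confined to a cube. For small $\eps$ and for $n,L\ge C\log(1/\eps)$, the horizon must be of order $(n/\eps)\log(1/\eps)$. In the same range, no deterministic algorithm, whether or not it simulates the system, saves more than a factor $O(\log(1/\eps))$ in evaluations over the Euler scheme.

The closest earlier results are of three kinds. First, it is known that a perturbation makes infinite-time safety verifiable in finite time \cite{Franzle,AB,Ratschan}. Those arguments rest on compactness or covering, and covering numbers are exponential in the dimension. Exact reachable sets obey no bound like \eqref{eq:H}; see Example~\ref{ex:spiral}. Second, Hirsch's generic convergence theorem and the limit set dichotomy \cite{Hirsch,Smith} describe the long-time behavior of irreducible monotone systems, and attractors of reducible systems are studied in \cite{AHS}. Our main result resembles the dichotomy, in that it separates the futures of two ordered trajectories, but those theorems give no time at which separation occurs. Third, in discrete time, there are interval certificates over unbounded horizons for contracting diagonal recurrences \cite{XA}, and query bounds for finding some fixed point of a monotone map \cite{Tarski}. Such a fixed point need not be related to a given initial state. We know of no earlier horizon bound for general embedding systems.

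To summarize, under the hypotheses above we obtain (a) a simulation horizon with the sharp leading constant, (b) an algorithm that computes a robustly forward invariant box from an arbitrary initial box, and (c) lower bounds that match the horizon up to a constant and the deterministic evaluation count up to a logarithm.

\section{Notation}

We write $\preceq$ for the componentwise order, $\one$ for the vector of ones, and $\|\cdot\|$ for the maximum norm. Lipschitz constants refer to this norm, minima of vectors are taken componentwise, and logarithms are natural. For $x\preceq\widehat x$ in $\R^n$, the set $[x,\widehat x]:=\{z\mid x\preceq z\preceq\widehat x\}$ is a \emph{box}.

We represent this box by the vector $y=(-x,\widehat x)\in\R^{2n}$ and write $\rect{y}:=[x,\widehat x]$. The vectors that represent boxes form the \emph{upper triangle} $\T:=\{(-x,\widehat x)\mid x\preceq\widehat x\}$. The minus sign replaces the southeast order of \cite{AC} by the componentwise order: for $y\in\T$, we have $y\preceq y'$ if and only if $y'\in\T$ and $\rect{y}\subseteq\rect{y'}$. The \emph{total width} of $y$ is
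\[
\omega(y):=\one^Ty=\sum_{i=1}^n(\widehat x_i-x_i),
\]
which is nonnegative on $\T$.

\section{Preliminaries on Padded Embedding Systems}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=F(x,w)
\end{equation}
with state $x\in\R^n$ and a piecewise continuous disturbance taking values in a box $\W=[\underline w,\overline w]$. Let $R^F(t;\X_0)$ be the set of states reachable at time $t$ from $\X_0$. A set is \emph{robustly forward invariant} if no trajectory leaves it under any disturbance.

\begin{definition}[\cite{AC}]
A locally Lipschitz map $d:\R^n\times\W\times\R^n\times\W\to\R^n$ is a \emph{decomposition function} for \eqref{eq:sys} if $d(x,w,x,w)=F(x,w)$ and each $d_i(x,w,\widehat x,\widehat w)$ is nondecreasing in $x_j$ for $j\ne i$, nondecreasing in $w$, and nonincreasing in $\widehat x$ and $\widehat w$. The system is then \emph{mixed-monotone with respect to $d$}.
\end{definition}

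In our coordinates, the deterministic embedding system of \cite{AC} is $\dot y=g(y)$, where
\[
g(-x,\widehat x):=\big(-d(x,\underline w,\widehat x,\overline w),\ d(\widehat x,\overline w,x,\underline w)\big).
\]
The field $g$ is \emph{cooperative}, meaning that $g_i$ is nondecreasing in $y_j$ for $j\neq i$. We put $\S:=\{y\in\T\mid g(y)\preceq0\}$.

For $s\ge0$, the \emph{embedding system with padding $s$} is
\begin{equation}\label{eq:pad}
\dot y=g(y)+s\one .
\end{equation}
It is the deterministic embedding system of $\dot x=F(x,w)+u$ with the extra disturbance $u\in[-s,s]^n$. Throughout, $\X_0=\rect{a}$ with $a\in\T$ is the initial box, and $y_s$ is the solution of \eqref{eq:pad} with $y_s(0)=a$.

We use the following known facts.

\begin{proposition}[{\cite[Lemma 1, Proposition 1, Theorem 1]{AC}}]\label{prop:AC}
The set $\T$ is forward invariant for \eqref{eq:pad}. Whenever $y_0(t)$ exists, $R^F(t;\X_0)\subseteq\rect{y_0(t)}$. For each $b\in\S$, the box $\rect{b}$ is robustly forward invariant for \eqref{eq:sys}.
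\end{proposition}

\begin{proposition}[{Kamke--M\"uller comparison; see \cite[Ch.~3]{Smith}}]\label{prop:comp}
Let $g$ be any locally Lipschitz cooperative field. If Lipschitz curves $y,z$ on $[0,T]$ satisfy $y(0)\preceq z(0)$ and, almost everywhere, $\dot y\preceq g(y)$ and $\dot z\succeq g(z)$, then $y\preceq z$ on $[0,T]$. Consequently, a solution of $\dot y=g(y)$ whose velocity is $\preceq0$ (or $\succeq0$) at one time keeps this property at all later times.
\end{proposition}

In particular, suppose $y_\eps$ exists on $[0,T]$. For $0\le s\le\eps$, the solution $y_s$ stays in $\T$ and below $y_\eps$, so it is bounded. Hence it exists on $[0,T]$, and $y_0\preceq y_s\preceq y_\eps$ there.

\section{On Finite Simulations and Infinite-Time Reachability}

In this section we prove that the horizon \eqref{eq:H} suffices. The idea is that a moving box is stretched by padding, which speeds up its advancing faces and slows down its retreating faces. A bound on the width therefore limits how long the motion can last. Two lemmas make this quantitative. The first is the known computation of the magnitude of an interval \cite{Willerton}, in the form we need.

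\begin{lemma}\label{lem:kernel}
If $p:[0,T]\to[A,B]$ is continuous and $A>0$, then
\[
\int_0^T\!\!\int_0^t\frac{p(t)}{p(\tau)}\,d\tau\,dt\ \ge\ \frac{T^2}{2+\log(B/A)} .
\]
\end{lemma}
\begin{proof}
The form $\langle\mu,\nu\rangle:=\iint e^{-|\xi-\zeta|}\,d\mu(\xi)\,d\nu(\zeta)$ on finite measures is positive semidefinite, because $e^{-|\xi|}$ has a positive Fourier transform. Let $\mu$ be the image of Lebesgue measure on $[0,T]$ under $\log p$. Since $p(t)/p(\tau)\ge e^{-|\log p(t)-\log p(\tau)|}$, the double integral is at least $\frac12\langle\mu,\mu\rangle$.

Let $\nu$ be one half of the sum of Lebesgue measure on $[\log A,\log B]$ and the unit masses at the two endpoints. Direct integration gives $\int e^{-|\xi-\zeta|}d\nu(\zeta)=1$ for every $\xi$ in this interval. Thus $\langle\mu,\nu\rangle=T$ and $\langle\nu,\nu\rangle=1+\frac12\log(B/A)$, and the Cauchy--Schwarz inequality finishes the proof.
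\end{proof}

The second lemma compares the velocity of a trajectory with its sensitivity to the padding. Bounding a time derivative through order preservation and a one-parameter family of solutions is an idea familiar from the estimates of B\'enilan and Crandall \cite{BC}.

\begin{definition}
Let $W,M,\eps>0$. The padded trajectory $y_\eps$ is \emph{$(W,M)$-bounded on $[0,T]$} if it exists on $[0,T]$ and, for every $t\in[0,T]$,
\[
\omega(y_\eps(t))\le W\qquad\text{and}\qquad\|g(y)\|\le M\ \text{ for all }y\in\T\text{ with }y\preceq y_\eps(t).
\]
\end{definition}

\begin{lemma}\label{lem:stop}
Let $y_\eps$ be $(W,M)$-bounded on $[0,T_1]$, where $T_1:=\frac{W}{2\eps}\big(3+\log(1+M/\eps)\big)$. Then there are $s\in[0,\eps]$ and $t\in[0,T_1]$ such that $g(y_s(t))\preceq0$ or $g(y_s(t))\succeq-\eps\one$.
\end{lemma}
\begin{proof}
Suppose not. Then
\begin{equation}\label{eq:moving}
\max_i g_i(y_s(t))>0\quad\text{and}\quad\min_i g_i(y_s(t))<-\eps\qquad\text{for all }(s,t)\in[0,\eps]\times[0,T_1].
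\end{equation}
Put $B:=M+\eps$. We claim that
\begin{equation}\label{eq:key}
W\ \ge\ 2T_1\int_0^\eps\frac{ds}{2+\log(B/s)} .
\end{equation}

Assume first that $g$ is smooth, and fix $s\in(0,\eps)$. Let $v:=\dot y_s$, $p:=\max_iv_i$ and $q:=-\min_iv_i$. By \eqref{eq:moving}, $p$ takes values in $[s,B]$ and $q$ takes values in $[\eps-s,B]$. Let $\Psi(t,\tau)$, for $\tau\le t$, be the transition matrix of the linearization of \eqref{eq:pad} along $y_s$. Its entries are nonnegative because $g$ is cooperative. Differentiating \eqref{eq:pad} in $t$ and in $s$ gives
\[
v(t)=\Psi(t,\tau)v(\tau),\qquad \partial_sy_s(t)=\int_0^t\Psi(t,\tau)\one\,d\tau .
\]
From $-q(\tau)\one\preceq v(\tau)\preceq p(\tau)\one$ we obtain
\[
-q(\tau)\,\Psi(t,\tau)\one\ \preceq\ v(t)\ \preceq\ p(\tau)\,\Psi(t,\tau)\one .
\]
So the vector $\Psi(t,\tau)\one$ is at least $p(t)/p(\tau)$ at an index where $v(t)$ is largest, and at least $q(t)/q(\tau)$ at an index where $v(t)$ is smallest. These two indices differ, and the other entries are nonnegative. Hence
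\[
\partial_s\,\omega(y_s(t))\ \ge\ \int_0^t\Big(\frac{p(t)}{p(\tau)}+\frac{q(t)}{q(\tau)}\Big)d\tau .
\]
Integrating in $t$ and applying Lemma~\ref{lem:kernel} twice,
\[
\int_0^{T_1}\partial_s\,\omega(y_s(t))\,dt\ \ge\ \frac{T_1^2}{2+\log(B/s)}+\frac{T_1^2}{2+\log(B/(\eps-s))} .
\]
Now integrate over $s\in(0,\eps)$. Since $\omega(y_\eps(t))-\omega(y_0(t))\le W$, this gives \eqref{eq:key}.

If $g$ is only locally Lipschitz, convolve it with nonnegative mollifiers of shrinking support. The resulting fields are smooth and cooperative, and they converge to $g$ locally uniformly. By Gronwall's inequality, their solutions converge to $y_s(t)$ uniformly on $[0,\eps]\times[0,T_1]$. By compactness, the strict inequalities \eqref{eq:moving} eventually hold for the mollified fields. The two bounds used above, on $\omega(y_\eps)-\omega(y_0)$ and on $\|g(y_s)\|$, hold with $W+o(1)$ and $M+o(1)$. Passing to the limit proves \eqref{eq:key} in general.

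The mean of $2+\log(B/s)$ over $(0,\eps)$ is $3+\log(B/\eps)$. By the strict form of Jensen's inequality, the right side of \eqref{eq:key} therefore exceeds $2T_1\eps/(3+\log(B/\eps))=W$. This is a contradiction.
\end{proof}

We can now state the main result. The intermediate paddings appear only in its proof, and only $y_\eps$ has to be simulated.

\begin{theorem}\label{thm:main}
Let \eqref{eq:sys} be mixed-monotone with respect to $d$, and let $a\in\T$. Suppose $y_\eps$ is $(W,M)$-bounded on $[0,T]$ for some $T\ge H(W,M,\eps)$. Then there is $a^*\in\S$ such that the following hold:
\begin{enumerate}
\item The solution $y_0$ exists for all time, and $y_0(t)\preceq a^*\preceq y_\eps(t')$ for all $t\ge T$ and all $t'\ge T$ at which $y_\eps$ exists.
\item The box $\rect{a^*}$ is robustly forward invariant for \eqref{eq:sys}, and $R^F(t;\X_0)\subseteq\rect{a^*}\subseteq\rect{y_\eps(T)}$ for all $t\ge T$. In particular,
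\begin{equation}\label{eq:tube}
\bigcup_{t\ge0}R^F(t;\X_0)\ \subseteq\ \bigcup_{0\le t\le T}\rect{y_\eps(t)} .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1. Take $s$ and $t_1\le T_1$ from Lemma~\ref{lem:stop}, and put $b:=y_s(t_1)$. The interval $I:=[t_1,t_1+W/\eps]$ lies in $[0,T]$. If $z$ solves \eqref{eq:pad} with padding $0$ or $\eps$ and $z(t_1)=b$, then $z$ exists on $I$ and satisfies $y_0\preceq z\preceq y_\eps$ there. In particular, $0\le\omega(z)\le W$ on $I$. We show that one of these two solutions satisfies
\begin{equation}\label{eq:rest}
-\eps\one\preceq g(z(t_2))\preceq0\qquad\text{for some }t_2\in I .
\end{equation}

If $g(b)\preceq0$, use padding $0$. By Proposition~\ref{prop:comp}, $\dot z=g(z)\preceq0$ on $I$. If \eqref{eq:rest} failed, then at every time in $I$ some entry of $\dot z$ would be less than $-\eps$. The width $\omega(z)$ would fall by more than $W$, which is impossible.

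If $g(b)\succeq-\eps\one$, use padding $\eps$. Then $\dot z=g(z)+\eps\one\succeq0$ on $I$. If \eqref{eq:rest} failed, then at every time in $I$ some entry of $\dot z$ would exceed $\eps$. The width would rise by more than $W$, which is also impossible.

Put $a^*:=z(t_2)$. Then $a^*\in\S$ and $y_0(t_2)\preceq a^*\preceq y_\eps(t_2)$. By \eqref{eq:rest}, Proposition~\ref{prop:comp} applies to the constant curve $a^*$, as an upper bound for the field $g$ and as a lower bound for the field $g+\eps\one$. Both inequalities therefore persist after $t_2$. As $y_0$ then stays in the compact set $\{y\in\T\mid y\preceq a^*\}$, it exists for all time.

Part 2. Combine Part 1 with Proposition~\ref{prop:AC}, and use $y_0\preceq y_\eps$ for the times $t\le T$.
\end{proof}

Theorem~\ref{thm:main} gives a stopping rule. Simulate $y_\eps$, maintain bounds $W$ and $M$ for the boxes seen so far, and stop when the elapsed time reaches $H(W,M,\eps)$. The rule stops whenever $y_\eps$ is bounded, even if $y_\eps$ does not converge. A crude bound $M$ is enough, since only its logarithm matters.

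The backward-time construction of \cite{AC} gives a corresponding way to find states that are safe for all time.

\begin{corollary}
Suppose the hypotheses of Theorem~\ref{thm:main} hold for $\dot x=-F(x,w)$ with initial box $\X_1$, and let $y_\eps$ be the corresponding padded trajectory. Then no trajectory of \eqref{eq:sys} that starts outside $\bigcup_{0\le t\le T}\rect{y_\eps(t)}$ ever enters $\X_1$.
\end{corollary}
\begin{proof}
A state from which \eqref{eq:sys} can reach $\X_1$ in time $t$ belongs to $R^{-F}(t;\X_1)$. Apply \eqref{eq:tube}.
\end{proof}

The next example shows that the leading term of \eqref{eq:H} is exact.

\begin{example}\label{ex:scalar}
Given $W>0$ and $M\ge\eps>0$, put $\lambda:=2\eps/W$. Consider $\dot x=-\lambda x$ with $d(x,\widehat x)=-\lambda x$ and $\X_0=\{M/\lambda\}$. The endpoints of $\rect{y_\eps(t)}$ are
\[
\lambda^{-1}\big(Me^{-\lambda t}\pm\eps(1-e^{-\lambda t})\big),
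\]
so $y_\eps$ is $(W,M)$-bounded on every interval. The lower endpoint decreases, and it is positive for $t<\frac{W}{2\eps}\log(1+M/\eps)$. The true state tends to $0$. Hence \eqref{eq:tube} fails for every $T<H(W,M,\eps)-5W/(2\eps)$.
\end{example}

Theorem~\ref{thm:main} relies on the embedding system. It has no analogue for the exact reachable sets of the padded dynamics, even in the plane.

\begin{example}\label{ex:spiral}
Let $T\ge1$ and $\kappa:=1/(2T+2)$. In polar coordinates $(r,\vartheta)$, consider
\[
\dot\vartheta=1,\qquad\dot r=\kappa-\sin\varphi,\qquad\varphi:=(r-1)/\kappa-\vartheta,
\]
multiplied by a smooth cutoff that vanishes near the origin and equals $1$ for $r\ge1/2$. The speed on $[-2,2]^2$ is less than $5$, whatever the value of $T$. Start at $r=1$, $\vartheta=0$, and add a disturbance with $\|u\|\le1/4$ and polar components $u_r,u_\vartheta$. While $r\ge1/2$, we have $0\le\dot\vartheta\le2$ and $\dot\varphi=(u_r-\sin\varphi)/\kappa-u_\vartheta/r$, so $|\varphi|$ cannot cross $\pi/2$. Thus $r=1+\kappa(\vartheta+\varphi)$ stays in $(1/2,2]$ on $[0,T]$ for every such disturbance. Yet the undisturbed solution $r=1+\kappa t$ is unbounded.
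\end{example}

\section{Computing Invariant Boxes from Arbitrary Initial Boxes}

We next replace the exact solution $y_\eps$ by finitely many evaluations of $d$, and we produce a member of $\S$ explicitly. The discretization error is absorbed by the padding, so it does not grow exponentially with the horizon.

\begin{assumption}\label{as:K}
There is a box $\K$ of total width $W$ whose interior contains $\rect{y_\eps(t)}$ for all $t\ge0$. On the set $\K':=\{(-x,\widehat x)\mid x,\widehat x\in\K\}$, the field $g$ is $L$-Lipschitz and satisfies $\|g\|\le M$.
\end{assumption}

Set
\[
h:=\frac{\eps}{3L(M+\eps)},\qquad N_1:=\Big\lceil\frac{H(W,M,\eps/3)}{h}\Big\rceil,\qquad N:=N_1+\Big\lceil\frac{3W}{\eps h}\Big\rceil .
\]
Starting from $z_0:=a$, compute
\[
z_{l+1}:=z_l+h\big(g(z_l)+\tfrac23\eps\one\big),\qquad 0\le l<N .
\]
Let $z(t)$ be the piecewise linear curve with $z(lh)=z_l$. Put $m_l:=\min\{z_l,\dots,z_N\}$, which represents the intersection of the last boxes. The computation takes $2N$ evaluations of $d$, and
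\begin{equation}\label{eq:N}
N\le2+\frac{9LW(M+\eps)}{2\eps^2}\Big(7+\log\Big(1+\frac{3M}{\eps}\Big)\Big).
\end{equation}

\begin{theorem}\label{thm:euler}
Under Assumption~\ref{as:K}, the following hold:
\begin{enumerate}
\item We have $y_{\eps/3}\preceq z\preceq y_\eps$ on $[0,Nh]$, and every state that \eqref{eq:sys} can reach from $\X_0$ lies in $\rect{z(t)}$ for some $t\le N_1h$.
\item Let $l\in\{N_1+1,\dots,N\}$ minimize $\omega(m_l)-\omega(m_{l-1})$. Then $m_l\in\S$, and $R^F(t;\X_0)\subseteq\rect{m_l}\subseteq\rect{y_\eps(Nh)}$ for all $t\ge N_1h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1. While $z$ is in $\K'$, the value of $g(z)$ changes by at most $Lh(M+\eps)=\eps/3$ during a step. Hence
\begin{equation}\label{eq:sandwich}
g(z)+\tfrac13\eps\one\ \preceq\ \dot z\ \preceq\ g(z)+\eps\one ,
\end{equation}
including for the one-sided derivatives at the grid points. Proposition~\ref{prop:comp} gives $y_{\eps/3}\preceq z\preceq y_\eps$. This places $z$ in the interior of $\K'$, so there is no first time at which $z$ meets the boundary. Now apply Theorem~\ref{thm:main} with padding $\eps/3$ and $T=N_1h$.

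Part 2. Let $a^*$ be the point given by that application of Theorem~\ref{thm:main}. Then $a^*\preceq z_j$ for $N_1\le j\le N$, so
\[
a^*\preceq m_{N_1}\preceq\dots\preceq m_N\preceq y_\eps(Nh).
\]
This proves the inclusions and shows that $m_l\in\T$. The widths along this chain lie in $[0,W]$, so the choice of $l$ gives $\omega(m_l)-\omega(m_{l-1})\le W/(N-N_1)\le\eps h/3$. Each entry of $m_l-m_{l-1}$ is therefore at most $\eps h/3$.

Fix an index $i$, and choose $j\ge l$ with $(z_j)_i=(m_l)_i$. Since $m_l\preceq z_j$ and $g$ is cooperative, $g_i(m_l)\le g_i(z_j)$. Using \eqref{eq:sandwich} and $m_{l-1}\preceq z_{j-1}$, we get
\[
h\big(g_i(m_l)+\tfrac13\eps\big)\le(z_j-z_{j-1})_i\le(m_l-m_{l-1})_i\le\tfrac13\eps h .
\]
Thus $g(m_l)\preceq0$.
\end{proof}

\begin{definition}
Let $\Obs\subseteq\R^n$ be a set of unsafe states. An algorithm \emph{verifies safety with margin $\eps$} if it answers ``unsafe'' whenever some $R^F(t;\X_0)$ meets $\Obs$, and answers ``safe'' whenever no box $\rect{y_\eps(t)}$, $t\ge0$, meets $\Obs$. In the remaining cases either answer is allowed. The algorithm knows $\X_0$, $\Obs$, $\K$, $L$, $M$ and $\eps$, and it learns about the system only by evaluating $d$. Its cost is the number of evaluations.
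\end{definition}

By Part 1 of Theorem~\ref{thm:euler}, testing whether the boxes $\rect{z(t)}$ meet $\Obs$ verifies safety with margin $\eps$ under Assumption~\ref{as:K}.

\section{Lower Bounds for Monotone Systems in a Cube}

In Example~\ref{ex:scalar}, the logarithm arises because a small box travels a long distance. One might hope that it disappears when $W$ is the width of the whole domain, as in Assumption~\ref{as:K}. One might also hope to lower the factor $\eps^{-2}$ in \eqref{eq:N}. We rule out both, the second for deterministic algorithms, by folding a long one-dimensional track into a cube.

The systems in this section are disturbance-free and monotone, with $d(x,\widehat x)=F(x)$ and a single initial state. The unpadded embedding system is then exact, and the corners of the padded box follow $F-\eps\one$ and $F+\eps\one$. The track is a relative of snake-in-the-box codes \cite{Kautz}. We extend the vector field off the track by a one-sided form of McShane's formula \cite{McShane}, and we bound solutions by shifted fronts in the manner of Fife and McLeod \cite{FM}.

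\emph{Parameters.} Let $0<\eps\le1/100$, $k:=\lfloor n/3\rfloor$, $r:=\lfloor k/4\rfloor$ and $\ell:=r+6$. Assume
\begin{equation}\label{eq:par}
k\ge80,\qquad 2^r\ge k/\eps,\qquad L\ge100\log(1+10/\eps).
\end{equation}
Then $\ell+3\le k/2$ and $L>600$. Fix a track length $0<\Omega\le k/(16\eps)$, and two $(L/4)$-Lipschitz speed profiles $\fl,\fu:\R\to[0,1]$ with $\fl\le\fu$. Let $(b_j)_{j\in\Z}$ be a periodic binary de Bruijn sequence of order $r$ \cite{dB}, so that the words $(b_j,\dots,b_{j+r-1})$ are distinct for any $2^r$ consecutive values of $j$. In particular, they are distinct for $-k\le j\le\Omega+2k$.

\emph{The track.} Label $k$ of the $n$ coordinates by $i\in\Z/k\Z$, and call them \emph{phase} coordinates. Call all others \emph{address} coordinates, and label $2k$ of them by pairs $(i,0)$ and $(i,1)$. An integer $j$ \emph{feeds} the phase coordinate $j\bmod k$ and the address coordinate $(j\bmod k,\,b_j)$. For a coordinate $p$ and for $\beta\le\alpha$, define
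\[
u_p(\beta,\alpha):=\sup_{j\text{ feeds }p}\min\{\alpha-j,\ j+\ell-\beta\},\qquad\Gamma_p(\theta):=\sigma(u_p(\theta,\theta)),
\]
where $\sigma(u):=\min\{3,\max\{0,u\}\}$ and $\sup\emptyset=-\infty$. As $\theta$ runs from $j$ to $j+\ell$, the two coordinates of $\Gamma(\theta)$ fed by $j$ rise from $0$ to $3$, stay at $3$, and return to $0$. So a pulse circles the phase coordinates, while the address coordinates identify the lap.

\emph{The vector field.} Put
\begin{equation}\label{eq:V}
V_p(\theta):=\begin{cases}
\fu(\theta)&\text{if $p$ is a phase coordinate fed by some $j$ with }\theta-j\in(\frac14,\frac{11}4),\\
-\fl(\theta)&\text{if $p$ is a phase coordinate fed by some $j$ with }j+\ell-\theta\in(\frac14,\frac{11}4),\\
1&\text{otherwise.}
\end{cases}
\end{equation}
The first two cases are disjoint, and $V_p$ is upper semicontinuous. With
\[
\rho_p(x,\theta):=\max\Big\{x_p-\Gamma_p(\theta),\ \max_q\big(\Gamma_q(\theta)-x_q\big)\Big\},\qquad\psi(\xi):=\min\{1,\max\{-2,-2-3\xi\}\},
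\]
define
\begin{equation}\label{eq:F}
F_p(x):=\max\Big\{\psi(x_p),\ \max_{0\le\theta\le\Omega}\big(V_p(\theta)-L\rho_p(x,\theta)\big)\Big\},\qquad\X_0:=\{\Gamma(0)\}.
\end{equation}
The function $\rho_p$ is $1$-Lipschitz in $x$, nonincreasing in $x_q$ for $q\ne p$, and at least $|x_p-\Gamma_p(\theta)|$. So $F$ is cooperative and $L$-Lipschitz, and $-2\le F_p\le1$. Moreover, $F_p=1$ when $x_p=-1$, and $F_p=-2$ when $x_p=4$. Hence Assumption~\ref{as:K} holds with $\K=[-1,4]^n$ and $M=2$. Note that a term of \eqref{eq:F} with $\rho_p(x,\theta)\ge3/L$ is at most $-2$.

\emph{The upper bound for the padded box.} Let
\[
\delta(u):=\frac1L\min\Big\{10,\ \eps\big(e^{L\operatorname{dist}(u,[1,2])/50}-1\big)\Big\}.
\]
Then $\delta=0$ on $[1,2]$, and $\delta=10/L$ outside $(\frac12,\frac52)$ by \eqref{eq:par}. Its one-sided derivatives satisfy
\begin{equation}\label{eq:delta}
|\delta'|\le(L\delta+\eps)/50\le1/4 .
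\end{equation}
Thus $\eta:=\sigma+\delta$ is nondecreasing, has slope in $[\frac34,\frac54]$ on $[0,3]$, and is constant on either side of $[0,3]$. Define
\[
U_p(\beta,\alpha):=\begin{cases}\eta(u_p(\beta,\alpha))&\text{if $p$ is a phase coordinate,}\\ \sigma(u_p(\beta,\alpha))+10/L&\text{if $p$ is an address coordinate.}\end{cases}
\]
Call $(\beta,\alpha)$ \emph{admissible} if $0\le\beta\le\Omega+4$ and $0\le\alpha-\beta\le k/2$.

The first lemma says that $U(\beta,\alpha)$ covers no part of the track away from $[\beta,\alpha]$. The second reduces the dynamics to scalar equations.

\begin{lemma}\label{lem:loc}
Let $(\beta,\alpha)$ be admissible. Then some phase coordinate of $U(\beta,\alpha)$ equals $10/L$. Moreover, if $\theta\in[0,\Omega]$, $0\le\rho\le3/L$ and $\Gamma(\theta)\preceq U(\beta,\alpha)+\rho\one$, then $\beta-2\rho\le\theta\le\alpha+2\rho$.
\end{lemma}
\begin{proof}
Let $I$ be the set of integers in $(\beta-\ell,\alpha)$. This interval has length at most $k-3$, so the members of $I$ have distinct residues modulo $k$ and omit at least one residue. A coordinate $q$ fed by no member of $I$ has $U_q=10/L$. This proves the first claim, and it shows that $\Gamma_q(\theta)<3$ for every such $q$.

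Let $J:=\{\lfloor\theta\rfloor-r-2,\dots,\lfloor\theta\rfloor-3\}$. Every coordinate fed by one of these $r$ integers equals $3$ in $\Gamma(\theta)$, so it is also fed by a member of $I$. Since $I$ omits a residue, the phase coordinates show that $J+mk\subseteq I$ for a single integer $m$. The address coordinates then give $b_{j+mk}=b_j$ for all $j\in J$. The words are distinct, so $m=0$. From $J\subseteq I$ we obtain $\beta-4<\theta<\alpha+4$.

Suppose $\theta>\alpha$. Choose $j$ with $\theta-j\in(1,2]$, and let $p$ be its phase coordinate. We have $(j-k)+\ell-\beta<\alpha-\beta+\ell+3-k\le0$, and hence $u_p(\beta,\alpha)\le\max\{\alpha-j,0\}$. Therefore
\[
\rho\ \ge\ \Gamma_p(\theta)-U_p\ \ge\ \eta(\theta-j)-\eta(\alpha-j)\ \ge\ \tfrac34\min\{\theta-\alpha,1\},
\]
which gives $\theta-\alpha\le2\rho$. If $\theta<\beta$, choose $j$ with $j+\ell-\theta\in(1,2]$. Then $\alpha-(j+k)<0$, so $u_p(\beta,\alpha)\le\max\{j+\ell-\beta,0\}$ for its phase coordinate $p$. The same estimate gives $\beta-\theta\le2\rho$.
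\end{proof}

\begin{lemma}\label{lem:fold}
Let $x(t)$ and $\widehat x(t)$ solve $\dot x=F(x)$ and $\dot{\widehat x}=F(\widehat x)+\eps\one$, both starting from $\Gamma(0)$.
\begin{enumerate}
\item If $\theta:[0,T]\to[0,\Omega]$ is $C^1$, $\theta(0)=0$ and $\fl(\theta)\le\dot\theta\le\fu(\theta)$, then $x(t)\succeq\Gamma(\theta(t))$ on $[0,T]$.
\item Let $\dot\alpha=\fu(\alpha)+2\eps$ and $\dot\beta=\fl(\beta)-2\eps$, with $\alpha(0)=\beta(0)=0$. If $(\beta,\alpha)$ is admissible on $[0,T]$, then $\widehat x(t)\preceq U(\beta(t),\alpha(t))$ on $[0,T]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1. In the three cases of \eqref{eq:V}, the derivative of $\Gamma_p(\theta(t))$ is, respectively, $\dot\theta$, $-\dot\theta$, and at most $1$. So it is at most $V_p(\theta)\le F_p(\Gamma(\theta))$ almost everywhere, and Proposition~\ref{prop:comp} applies.

Part 2. Write $U=U(\beta(t),\alpha(t))$. Since $\Gamma(0)\preceq U(0,0)$, it suffices to show that $F_p(U)+\eps\le\dot U_p$ almost everywhere. We have $|\dot\alpha|,|\dot\beta|\le1.02$, so $\dot U_p\ge-1.3>-2+\eps$. This settles the term $\psi(U_p)=-2$ of \eqref{eq:F} and all terms with $\rho_p(U,\theta)\ge3/L$.

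Consider a term with $\rho:=\rho_p(U,\theta)<3/L$, and put $u:=u_p(\beta,\alpha)$. By Lemma~\ref{lem:loc}, replacing $(\beta,\alpha)$ by $(\theta,\theta)$ increases each minimum in the definition of $u_p$ by at most $2\rho$. Hence
\[
U_p-\sigma(u)\le\Gamma_p(\theta)+\rho-\sigma(u)\le3\rho<10/L .
\]
So $p$ is a phase coordinate, $\delta(u)\le3\rho$, and $u\in(\frac12,\frac52)$. Also $\Gamma_p(\theta)\ge U_p-\rho\ge u-\rho$, so $u_p(\theta,\theta)\in[u-\rho,u+2\rho]$. Exactly one integer $j\in(\beta-\ell,\alpha)$ feeds $p$, and it attains $u$. It also attains $u_p(\theta,\theta)$, because the other integers feeding $p$ contribute at most $2\rho<u-\rho$.

Suppose $u=\alpha-j$. This identity then holds at nearby times, since $j+\ell-\beta\ge\ell-u>3$. As $\theta-j\le u+2\rho<3$, we have $u_p(\theta,\theta)=\theta-j$. Thus $|\theta-\alpha|\le2\rho$, and the first case of \eqref{eq:V} applies. Because $\fu$ is $(L/4)$-Lipschitz,
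\[
V_p(\theta)-L\rho+\eps\ \le\ \fu(\alpha)+\eps-L\rho/2\ \le\ \fu(\alpha)+\eps-L\delta(u)/6 .
\]
On the other hand, \eqref{eq:delta} gives
\[
\dot U_p\ \ge\ \fu(\alpha)+2\eps-1.02\,(L\delta(u)+\eps)/50\ \ge\ \fu(\alpha)+\eps-L\delta(u)/6 .
\]
If instead $u=j+\ell-\beta$, the same reasoning gives $|\theta-\beta|\le2\rho$ and $V_p(\theta)=-\fl(\theta)$. Since $\dot u=-\fl(\beta)+2\eps$, both displays then hold with $-\fl(\beta)$ in place of $\fu(\alpha)$.
\end{proof}

We now choose the speed profiles. Part 1 of the next theorem folds Example~\ref{ex:scalar} into the cube. Part 2 uses the standard adversary argument for numerical integration \cite{TWW}: safety depends on the integral of $\fu-\fl$, and one evaluation of $F$ constrains $\fu$ at only a few points.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\eps\le1/100$ and $n,L\ge C\log(1/\eps)$. Consider the disturbance-free monotone systems on $\R^n$, with $d=F$ and a single initial state, that satisfy Assumption~\ref{as:K} with $\K=[-1,4]^n$, $M=2$ and this $L$. Then the following hold:
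\begin{enumerate}
\item One of these systems has a reachable state that lies in no box $\rect{y_\eps(t)}$ with $t\le c\,(n/\eps)\log(1/\eps)$.
\item There is a set $\Obs$, defined by lower bounds on some coordinates, such that every deterministic algorithm that verifies safety with margin $\eps$ for all of these systems makes at least $c\,nL/\eps^2$ evaluations on one of them.
\end{enumerate}
\end{theorem}
\begin{proof}
For $C$ large enough, \eqref{eq:par} holds.

Part 1. Take $\Omega:=k/(16\eps)$ and $\fl(\theta)=\fu(\theta)=1-\theta/\Omega$ on $[0,\Omega]$, extended by constants. By Part 1 of Lemma~\ref{lem:fold}, $x(t)\succeq\Gamma(\theta(t))$ for all $t\ge0$, where $\theta(t):=\Omega(1-e^{-t/\Omega})$.

Put $T_0:=\Omega\log(1/(3\eps))$. On $[0,T_0]$ we have $\theta\le(1-3\eps)\Omega$, and the functions in Part 2 of Lemma~\ref{lem:fold} are $\alpha=(1+2\eps)\theta$ and $\beta=(1-2\eps)\theta$. They satisfy $\alpha\le(1-\eps)\Omega$ and $\alpha-\beta\le k/4$, so they are admissible. Choose $t'$ with $\theta(t')>(1-\eps)\Omega$. If $x(t')\in\rect{y_\eps(t)}$ for some $t\le T_0$, then
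\[
\Gamma(\theta(t'))\preceq x(t')\preceq\widehat x(t)\preceq U(\beta(t),\alpha(t)).
\]
Lemma~\ref{lem:loc} with $\rho=0$ gives $\theta(t')\le\alpha(t)$, a contradiction. Finally, $T_0\ge c\,(n/\eps)\log(1/\eps)$ for a small absolute constant $c$.

Part 2. Let $\Obs$ be the set of states whose phase coordinates are all at least $3$. Take $\Omega:=k/(40\eps)$ and $\fl\equiv\frac12$. Let $F^0$ be the field \eqref{eq:F} with $\fu\equiv\frac12+40\eps$. By Part 1 of Lemma~\ref{lem:fold}, its solution satisfies $x(\Omega)\succeq\Gamma(\theta)$ for every $\theta\in[\Omega/2,\Omega/2+k]$. Each phase coordinate of $\Gamma$ equals $3$ somewhere in this interval. So $x(\Omega)\in\Obs$, and the algorithm must answer ``unsafe'' on $F^0$. Suppose it does so after $Q\le10^{-6}kL/\eps^2$ evaluations.

For each evaluated point $x$ and each $p$ with $F^0_p(x)>\psi(x_p)$, fix a maximizer $\theta$ in \eqref{eq:F}. It satisfies $\rho_p(x,\theta)<3/L$. If the first case of \eqref{eq:V} applies, \emph{record} the pair $(p,\theta)$. We claim that one evaluation records at most $12$ pairs. For a recorded pair, $x_p<\frac{11}4+3/L$. For $3\le m\le r$, the phase coordinate $p-m$ equals $3$ in $\Gamma(\theta)$, so $x_{p-m}>3-3/L$, and $p-m$ is not recorded at $x$. Hence any $r+1$ consecutive residues include at most three recorded ones. Four such blocks cover $\Z/k\Z$, which proves the claim.

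Let $Z$ be the set of all recorded values of $\theta$, so $|Z|\le12Q$. Let $F^1$ be the field \eqref{eq:F} with
\[
\fu(\theta):=\tfrac12+\max\big\{0,\ 40\eps-\tfrac L4\operatorname{dist}(\theta,Z)\big\},
\]
where $\operatorname{dist}(\theta,\emptyset)=\infty$. Passing from $F^0$ to $F^1$ increases no term of \eqref{eq:F}, and it changes none of the fixed maximizing terms. So the two fields agree at every evaluated point, and the algorithm also answers ``unsafe'' on $F^1$.

It remains to show that the padded boxes of $F^1$ avoid $\Obs$. We have $\int_\R(\fu-\frac12)\le6400\,|Z|\,\eps^2/L\le k/8$. Let $\alpha,\beta$ be as in Part 2 of Lemma~\ref{lem:fold}. Since $\dot\beta\ge0.48$ and $\Omega\ge200$, the function $\beta$ reaches $\Omega+4$ at a time $t_1\le\frac52\Omega$. Since $\dot\alpha\ge\frac12$, for $t\le t_1$ we get
\[
0\le\alpha(t)-\beta(t)\le4\eps t_1+2\int_\R(\fu-\tfrac12)\le\frac k4+\frac k4 .
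\]
Thus $(\beta,\alpha)$ is admissible and $\widehat x\preceq U(\beta,\alpha)$ on $[0,t_1]$. Put $U^*:=U(\beta(t_1),\alpha(t_1))$. By Lemma~\ref{lem:loc}, $\rho_p(U^*,\theta)>3/L$ for all $p$ and all $\theta\in[0,\Omega]$, so $F^1(U^*)=-2\cdot\one$. Proposition~\ref{prop:comp} then gives $\widehat x(t)\preceq U^*$ for all $t\ge t_1$. By the first claim of Lemma~\ref{lem:loc}, at every time some phase coordinate of $\widehat x$ is at most $10/L<3$. So no padded box meets $\Obs$, and the algorithm must answer ``safe'' on $F^1$. This contradiction proves the bound.
\end{proof}

For $W=5n$ and $M=2$, Theorem~\ref{thm:main} gives the horizon $O((n/\eps)\log(1/\eps))$, and \eqref{eq:N} gives $O(nL\eps^{-2}\log(1/\eps))$ evaluations. In the range of Theorem~\ref{thm:lower}, the first bound is therefore optimal up to a constant factor. The second is optimal among deterministic algorithms up to a factor $O(\log(1/\eps))$.

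\section{Conclusion}

We have studied how long the padded embedding system of a continuous-time mixed-monotone system must be simulated in order to enclose its infinite-time reachable set. We showed that (a) the horizon \eqref{eq:H} suffices for every $(W,M)$-bounded trajectory and has the sharp leading term, (b) under Assumption~\ref{as:K}, an Euler scheme returns a robustly forward invariant box from any initial box, and (c) for small $\eps$ and $n,L\ge C\log(1/\eps)$, monotone systems in a cube already require this order of horizon and, up to a logarithm, this number of deterministic evaluations. The results do not remove the conservatism of the embedding system, and they give no conclusion when the padded boxes grow too fast for the stopping rule to apply. The logarithmic gap in the evaluation count and the cost of randomized algorithms remain open.

\begin{thebibliography}{99}
\bibitem{GH} J.-L. Gouz\'e and K. P. Hadeler, ``Monotone flows and order intervals,'' \emph{Nonlinear World}, vol.~1, pp.~23--34, 1994.
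\bibitem{ESS} G. Enciso, H. Smith, and E. Sontag, ``Nonmonotone systems decomposable into monotone systems with negative feedback,'' \emph{J. Differential Equations}, vol.~224, pp.~205--227, 2006.
\bibitem{TIRA} P.-J. Meyer, A. Devonport, and M. Arcak, ``TIRA: Toolbox for interval reachability analysis,'' in \emph{Proc. HSCC}, 2019.
\bibitem{ADC} M. Abate, M. Dutreix, and S. Coogan, ``Tight decomposition functions for continuous-time mixed-monotone systems with disturbances,'' arXiv:2003.07975, 2020.
\bibitem{AC} M. Abate and S. Coogan, ``Computing robustly forward invariant sets for mixed-monotone systems,'' in \emph{Proc. IEEE CDC}, 2020. arXiv:2003.05912.
\bibitem{AC2} M. Abate and S. Coogan, ``Robustly forward invariant sets for mixed-monotone systems,'' \emph{IEEE Trans. Automatic Control}, vol.~67, 2022.
\bibitem{HJC} A. Harapanahalli, S. Jafarpour, and S. Coogan, ``Forward invariance in neural network controlled systems,'' arXiv:2309.09043, 2023.
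\bibitem{CC} P. Cousot and R. Cousot, ``Abstract interpretation: A unified lattice model for static analysis of programs by construction or approximation of fixpoints,'' in \emph{Proc. POPL}, 1977.
\bibitem{Franzle} M. Fr\"anzle, ``Analysis of hybrid systems: An ounce of realism can save an infinity of states,'' in \emph{Proc. Computer Science Logic}, 1999.
\bibitem{AB} E. Asarin and A. Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc. LICS}, 2001.
\bibitem{Ratschan} S. Ratschan, ``Converse theorems for safety and barrier certificates,'' arXiv:1701.03948, 2017.
\bibitem{Hirsch} M. W. Hirsch, ``Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere,'' \emph{SIAM J. Math. Anal.}, vol.~16, pp.~423--439, 1985.
\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\bibitem{AHS} D. Angeli, M. W. Hirsch, and E. D. Sontag, ``Attractors in coherent systems of differential equations,'' arXiv:0710.3507, 2007.
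\bibitem{XA} P. Xie and A. Alanwar, ``Interval bound propagation over unbounded contexts: When the abstract domain matches the recurrence,'' arXiv:2611.39810, 2026.
\bibitem{Tarski} X. Chen, R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis, ``Tarski fixed points in quasi-FPT queries,'' arXiv:2610.07055, 2026.
\bibitem{Willerton} S. Willerton, ``On the magnitude of spheres, surfaces and other homogeneous spaces,'' \emph{Geometriae Dedicata}, vol.~168, 2014.
\bibitem{BC} P. B\'enilan and M. G. Crandall, ``Regularizing effects of homogeneous evolution equations,'' in \emph{Contributions to Analysis and Geometry}. Johns Hopkins University Press, 1981.
\bibitem{Kautz} W. H. Kautz, ``Unit-distance error-checking codes,'' \emph{IRE Trans. Electronic Computers}, vol.~EC-7, pp.~179--180, 1958.
\bibitem{McShane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.
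\bibitem{FM} P. C. Fife and J. B. McLeod, ``The approach of solutions of nonlinear diffusion equations to travelling front solutions,'' \emph{Arch. Rational Mech. Anal.}, vol.~65, pp.~335--361, 1977.
\bibitem{dB} N. G. de Bruijn, ``A combinatorial problem,'' \emph{Proc. Koninklijke Nederlandse Akademie van Wetenschappen}, vol.~49, pp.~758--764, 1946.
\bibitem{TWW} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.
\end{thebibliography}

\end{document}
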